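\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, times}

\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nb}{\underline{n}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\title{Distribution-Free Bounds on Dictionary Size\\ for Data in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many dictionary vectors are needed to write $m$ points of $\R^d$ as $s$-sparse combinations?
Sitharam, Tarifi and Wang showed that uniformly random points on the sphere need $\frac{d-s}{d-1}m$ of them,
and asked what remains true if the data are only in general position.
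We study this question for independent samples from an arbitrary distribution in general position,
which may be supported on a curve or a fractal.
For $s=2$ and $s=d-1$ we prove that the minimum size is $\frac{d-s}{d-1}m+O_d(1)$, whatever the distribution.
For every $s=o(\log d)$ we prove that $(1-o(1))m$ vectors are needed, so that storing the data is asymptotically optimal.
These lower bounds hold even if the data need only be approximated to arbitrary accuracy.
In that sense the formula for the sphere fails from $s=3$ onwards:
for fixed $s\ge3$, the largest fraction of vectors that a distribution in general position can save
is $(\log d)^{-\Theta(1)}$, compared with $\Theta(1/d)$ on the sphere.
It follows from our bounds that a dictionary can compress samples from a distribution by a constant factor only if
a constant share of its mass lies on countably many subspaces of bounded dimension.
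\end{abstract}

\section{Introduction}

A dictionary for a data set is a list of vectors, called \emph{atoms}, such that each data point is a linear combination of a few atoms.
The data set is a dictionary for itself, so a learned dictionary is informative only if it is smaller.
This paper is about when that can happen.

\begin{problem}[Minimum Dictionary Size]
Let $X=[x_1\ldots x_m]\in\R^{d\times m}$ and $2\le s<d$.
Let $D$ range over $\R^{d\times n}$, and let $\Theta$ range over the $n\times m$ matrices with at most $s$ nonzero entries in each column.
Determine the \emph{dictionary size} $n_s(X)$, the least $n$ for which $X=D\Theta$ has a solution,
and the \emph{border dictionary size} $\nb_s(X)$, the least $n$ for which $\inf_{D,\Theta}\|X-D\Theta\|=0$.
\end{problem}

The border size is the quantity that matters to a method that minimizes reconstruction error.
Clearly $\nb_s(X)\le n_s(X)\le m$.
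Neither size increases when points are deleted or rescaled, or when a linear map is applied to the data.

Sitharam, Tarifi and Wang \cite[Corollary 3]{STW} proved that points drawn uniformly from the sphere satisfy
\begin{equation}\label{eq:sphere}
n_s(X)\ \ge\ \frac{d-s}{d-1}\,m
\end{equation}
with probability 1.
Their Question 1 asks for the best lower bound under a general position assumption,
and whether such data can have smaller dictionaries than \eqref{eq:sphere} allows.

\subsection{Review: Geometric and Algebraic Approaches to Dictionary Size}

Much of the theory of Dictionary Learning assumes that a small dictionary exists and asks whether it is unique \cite{CG,GH,HS}.
Lower bounds on its size have been obtained in three ways.

The first is to count parameters.
The matrices $D\Theta$ form a set of dimension at most $(d-1)n+sm$.
Comparison with $dm$ gives \eqref{eq:sphere}, also for $\nb_s$, for any distribution that has a density.
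A count of this kind is also used in \cite{PKG}.
It becomes very weak for data of low intrinsic dimension:
$m$ points on a curve have only $m$ degrees of freedom, and $m/(d-1)$ atoms already have that many.

The second is to compare volumes.
This bounds the size of dictionaries that approximate the whole sphere \cite{MM}, but does not apply to data on a null set.

The third comes from complexity theory, where $n_s(X)$ is the outer dimension of Paturi and Pudl\'ak \cite{PP}, in the form used in \cite{DGW}.
Equivalently, it is the space used by a linear data structure with query time $s$.
The standard bound for points in general position, discussed in \cite{DGW}, has the form $n\ge d\,(m/d)^{\Omega(1/s)}$, which is far from linear in $m$.

\medskip

We assume no density and no lower bound on intrinsic dimension.
A Borel probability distribution on $\R^d$ is \emph{in general position} if it gives mass zero to every proper linear subspace.
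Equivalently, $d$ independent samples from it are linearly independent with probability 1.
Thus our hypothesis is exactly that the sampled data are in general position.
One example is any distribution without point masses on the \emph{moment curve} $\{(1,t,\ldots,t^{d-1}):t\in\R\}$.

\section{Contributions}

\textbf{Contribution to machine learning}:
\begin{itemize}
\item The \emph{main result} (Theorem~\ref{thm:main}) gives lower bounds that hold for every distribution in general position.
They are sharp for $s=2$ and $s=d-1$, and asymptotically sharp for all $s=o(\log d)$.
\item The same theorem shows that for $s\ge3$ and large $d$, data on a curve can have a much larger saving in border size than data on the sphere.
\item A quantitative version applies to random subsets of any large finite set in general position (Corollary~\ref{cor:finite}).
\item Dictionary Learning is usually motivated by a union-of-subspaces model.
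We prove a converse: a distribution that can be compressed at arbitrarily small error has a component of that form (Corollary~\ref{cor:structure}).
\end{itemize}

\noindent\textbf{Contribution to incidence geometry}:
\begin{itemize}
\item We show that a pinned subspace-incidence system with few vertices forces its pins to satisfy many equations of small degree.
Measuring the span of products in this way follows Shoup and Smolensky \cite{SS}; see also \cite{KV}.
We then show that, after a generic projection, such equations cannot distinguish data in general position from generic data.
\item For $s=2$ we bound the support of a stress by a second-order argument.
It is in the spirit of the stress test of Connelly and Whiteley \cite{CW}, with isotropy taking the place of positivity.
\item We turn a linear circuit into a border dictionary in which each gate represents one additional, arbitrary data point.
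The perturbation is modeled on approximate bilinear algorithms \cite{Bini}.
\end{itemize}

The closest result in spirit that we know is the generalized GM-MDS theorem \cite{BDG}.
It says that generic points of a nondegenerate irreducible variety admit the same zero patterns under a change of basis as generic vectors do.
It concerns a basis, whereas our dictionaries are overcomplete.

\section{Classification of general position assumptions and previous bounds}

General position can be imposed on an adversarial data set or on a sampled one.
The adversarial version reduces to a known extremal problem.
The supports of the columns of $\Theta$ form a hypergraph on the atoms.
If any $d$ data points are linearly independent, then any $j\le d$ hyperedges cover at least $j$ vertices.
By Hall's theorem the converse holds when $D$ and the nonzero entries of $\Theta$ are generic.
Such hypergraphs are called uniform combinatorial batch codes.
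For fixed $s$ and $d$ they can have $\Omega(n^{s-1+s/(d-1)})$ hyperedges \cite{PSW},
and for $d\ge 2s+2$ they have $O(n^{s-1+1/\lfloor d/(s+1)\rfloor})$ hyperedges \cite{BT}.
So no bound linear in $m$ holds for adversarial data.

These examples are built from the dictionary, and they change with $m$.
They leave open the direct analogue of \eqref{eq:sphere}.

\begin{problem}[Dictionary Size for Sampled Data]\label{prob:sampled}
Let $x_1,\ldots,x_m$ be independent, each with a distribution in general position.
How small can a dictionary be, if the atoms, the supports and the coefficients are all chosen after seeing the data?
\end{problem}

Table~\ref{tab} compares the answers.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Data & Border dictionary size & Source\\ \hline
Uniform on the sphere & $\ge\frac{d-s}{d-1}m$ & \cite{STW}, parameter count\\ \hline
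Adversarial, general position & can be $O(m^{1/(s-1+s/(d-1))})$ & \cite{PSW}\\ \hline
Sampled, $s=2$ or $s=d-1$ & $\frac{d-s}{d-1}m+O_d(1)$ & Theorem~\ref{thm:main}(a)\\ \hline
Sampled, any $s$ & $\ge\big(1-O(\frac{s\log\log d}{\log d})\big)m$ & Theorem~\ref{thm:main}(b)\\ \hline
Moment curve, $s\ge3$ & $\le\big(1-\Omega(\frac1{\log^2d})\big)m+d$ & Theorem~\ref{thm:main}(c)\\ \hline
\end{tabular}
\caption{Assumptions on the data and the resulting bounds.}
\label{tab}
\end{table}

\section{Main Result: Dictionary Size for Every Distribution in General Position}

For $k\ge4$ put $q=\lfloor\log_4k\rfloor$ and
\[
\delta(s,k)=\frac1q\,\log_2\!\left((q+1)\binom{q+s-1}{s-1}\right).
\]
Both factors inside the logarithm are at most $\binom{q+s}{s}$, so
\begin{equation}\label{eq:delta}
\delta(s,k)\le\frac{2s}{q}\,\log_2\!\big(3(1+q/s)\big).
\end{equation}
In particular $\delta(s,k)=O(s\log\log k/\log k)$, and $\delta(s,k)\to0$ whenever $s=o(\log k)$.

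\begin{theorem}[Main Theorem]\label{thm:main}
Let $2\le s<d$, and let $x_1,\ldots,x_m\in\R^d$ be independent, each with a distribution in general position.
The following hold with probability 1.
\begin{enumerate}
\item[(a)] If $s=2$ or $s=d-1$, then
\[
\frac{d-s}{d-1}\,m\ \le\ \nb_s(X)\ \le\ n_s(X)\ \le\ \frac{d-s}{d-1}\,m+O_d(1).
\]
For $s=2$ the additive term is at most $2$.
\item[(b)] For every $s$ we have $\nb_s(X)\ge m/s$. If $d\ge4$, then also
\[
\nb_s(X)\ \ge\ \big(1-\delta(s,d)\big)\,m .
\]
\item[(c)] There is an absolute constant $c_0>0$ such that, if $s\ge3$ and the points lie on the moment curve, then
\[
\nb_s(X)\ \le\ \Big(1-\frac{c_0}{\log^2d}\Big)m+d .
\]
\end{enumerate}
\end{theorem}

Consider the saving $1-\nb_s(X)/m$ for large $m$.
For $s=2$ it tends to $1/(d-1)$ for every distribution in general position.
For fixed $s\ge3$ its largest value over these distributions lies between $\Omega(1/\log^2d)$ and $O(\log\log d/\log d)$.

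The second bound in (b) is a case of the following theorem, in which the ambient dimension plays no role.

\begin{theorem}[Quantitative lower bound]\label{thm:quant}
Let $k\ge4$ and $0\le p\le1$. Let $x_1,\ldots,x_m\in\R^d\setminus\{0\}$ be independent.
Suppose that $\Pr[x_e\in U]\le p$ for every $e$ and every subspace $U$ of dimension less than $k$.
Then for every $\eta>0$,
\[
\Pr\big[\,\nb_s(X)\le(1-\delta(s,k)-\eta)\,m\,\big]\ \le\ \big(2m^sp^{\eta/2}\big)^m .
\]
\end{theorem}

\begin{corollary}[Finite sets in general position]\label{cor:finite}
Let $d\ge4$, $\eta>0$, and let $Z\subset\R^d$ be a finite set of at least $d\,(4m^s)^{2/\eta}$ points, any $d$ of them linearly independent.
If $X$ consists of $m$ independent uniform samples from $Z$, then $\nb_s(X)>(1-\delta(s,d)-\eta)m$ with probability at least $1-2^{-m}$.
\end{corollary}

The batch code examples show that for fixed $\eta$ a requirement of the form $|Z|\ge m^{\Omega(s)}$ cannot be avoided.

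Finally we drop all assumptions.
For a distribution $\mu$ on $\R^d$, let $w_k(\mu)$ be the supremum of the masses of countable unions of subspaces of dimension less than $k$.

\begin{corollary}[Compression forces subspace structure]\label{cor:structure}
Let $X_m$ consist of the first $m$ of a sequence of independent samples from an arbitrary distribution $\mu$. With probability 1,
\[
\frac{1-w_{s+1}(\mu)}{s}\ \le\ \liminf_{m\to\infty}\frac{\nb_s(X_m)}m\ \le\ \limsup_{m\to\infty}\frac{n_s(X_m)}m\ \le\ 1-w_{s+1}(\mu).
\]
Moreover, for $0<\varepsilon<1$ there is a $k=(2/\varepsilon)^{O(s/\varepsilon)}$, independent of $d$ and $\mu$, with this property:
if $\liminf\nb_s(X_m)/m\le1-\varepsilon$ with positive probability, then $w_k(\mu)\ge\varepsilon/2$.
\end{corollary}

\section{Proof of Results}

This section proves the lower bounds and the corollaries. The upper bounds are proved in Section~\ref{sec:alg}.
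As in \cite{STW} we also call the data points \emph{pins}, and we index them by the hyperedges $e$ of the support hypergraph.
We do not use the rigidity theorem of \cite{STW}.

\subsection{Algebraic Representation by Tensors}

Fix $k\ge4$ and $q=\lfloor\log_4k\rfloor$.
Let $\pi$ be a $(q+1)\times d$ matrix of indeterminates and let $\mathbb F=\R(\pi)$.
Identify vectors of $\mathbb F^{q+1}$ with linear forms in $q+1$ variables, and let $P$ be the space of forms of degree $q$ over $\mathbb F$.
Its dimension $N=\binom{2q}{q}$ satisfies
\begin{equation}\label{eq:N}
\frac{4^q}{q+1}\ \le\ N\ \le\ 4^q\ \le\ k .
\end{equation}
For $x\in\R^d$ put $\varphi(x)=(\pi x)^q\in P$, and define
\[
\Phi(X)=\varphi(x_1)\otimes\cdots\otimes\varphi(x_m)\in P^{\otimes m}.
\]
Here a hypergraph $H$ on $n$ atoms assigns to each $e\in[m]$ a tuple $(i_{e1},\ldots,i_{es})\in[n]^s$.
We say that $X$ is \emph{represented on} $H$ if there are atoms $v_1,\ldots,v_n$ such that every $x_e$ is in the span of $v_{i_{e1}},\ldots,v_{i_{es}}$.

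\begin{lemma}\label{lem:span}
For each $H$ there is a subspace $W_H\subseteq P^{\otimes m}$ with
\[
\dim W_H\le\binom{q+s-1}{s-1}^m2^{q(m+n)}
\]
that contains $\Phi(X)$ whenever $X$ is a limit of data sets represented on $H$.
\end{lemma}

\begin{proof}
Suppose that $X$ is represented on $H$, and put $u_i=\pi v_i$.
By the multinomial theorem, $\Phi(X)$ is a linear combination of the tensors
\[
\Psi_\alpha(u)=\bigotimes_{e=1}^m\ \prod_{j=1}^s u_{i_{ej}}^{\alpha_{ej}},
\qquad\text{where }\alpha_{ej}\ge0\text{ and }\sum_j\alpha_{ej}=q\text{ for every }e .
\]
There are $\binom{q+s-1}{s-1}^m$ choices of $\alpha$.

Regard $\Psi_\alpha$ as a polynomial in the coordinates of $u_1,\ldots,u_n$ whose coefficients are rational tensors.
It is homogeneous of some degree $a_i$ in $u_i$, and $\sum_ia_i=qm$.
So its number of monomials is at most
\[
\prod_{i=1}^n\binom{a_i+q}{q}\ \le\ \prod_{i=1}^n2^{a_i+q}\ =\ 2^{q(m+n)} .
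\]
Let $W_H$ be the span of the coefficients of all the $\Psi_\alpha$.

The space $W_H$ is defined over $\mathbb Q$.
Hence $\Phi(X)\in W_H$ is a system of real polynomial equations in $X$, obtained by comparing coefficients of monomials in $\pi$.
These equations pass to limits.
\end{proof}

\begin{lemma}\label{lem:avoid}
Under the hypotheses of Theorem~\ref{thm:quant}, let $W\subseteq P^{\otimes m}$ be a subspace of dimension at most $N^{m-h}$, where $h>0$.
Then $\Pr[\Phi(X)\in W]\le2^mp^h$.
\end{lemma}

\begin{proof}
If $z_1,\ldots,z_N\in\R^d$ are linearly independent, then $\varphi(z_1),\ldots,\varphi(z_N)$ is a basis of $P$.
Indeed, $\pi$ can be specialized so that the $\pi z_j$ are any $N$ real linear forms, and $q$th powers span the forms of degree $q$.
So the determinant of the $\varphi(z_j)$ is a nonzero polynomial in $\pi$.

Reveal the pins in order, and define
\[
W_0=W,\qquad W_e=\{w\in P^{\otimes(m-e)}:\varphi(x_e)\otimes w\in W_{e-1}\}.
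\]
Since $\varphi(x_e)\neq0$, we always have $\dim W_e\le\dim W_{e-1}$.
Call step $e$ \emph{bad} if $\dim W_e>\dim W_{e-1}/N$.

Fix $x_1,\ldots,x_{e-1}$.
Suppose that $N$ linearly independent values of $x_e$ made step $e$ bad.
The $N$ corresponding subspaces $\varphi(x_e)\otimes W_e$ of $W_{e-1}$ would form a direct sum of dimension greater than $\dim W_{e-1}$, which is impossible.
So the bad values lie in a subspace of dimension less than $N\le k$, and step $e$ is bad with conditional probability at most $p$.

If $\Phi(X)\in W$, then $\dim W_m=1$.
If there are $b$ bad steps, this gives $1\le N^{m-h}N^{-(m-b)}$, that is, $b\ge h$.
A union bound over the sets of $\lceil h\rceil$ steps completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Write $\delta=\delta(s,k)$ and $n=\lfloor(1-\delta-\eta)m\rfloor$. We may assume that $n\ge1$.
By Lemma~\ref{lem:span}, the definition of $\delta$ and \eqref{eq:N},
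\[
\dim W_H\ \le\ \Big(\frac{2^{q\delta}}{q+1}\Big)^m2^{q(2-\delta-\eta)m}
\ =\ \Big(\frac{4^q}{q+1}\Big)^m2^{-q\eta m}\ \le\ N^{m-\eta m/2}.
\]
There are at most $m^{sm}$ hypergraphs $H$.
If $\nb_s(X)\le n$, then $X$ is a limit of data sets represented on one of them, so $\Phi(X)\in W_H$ for that $H$.
Apply Lemma~\ref{lem:avoid} with $h=\eta m/2$ and sum over $H$.
\end{proof}

\subsection{A Linear Bound for Every Sparsity}

\begin{lemma}\label{lem:linear}
Let $x_1,\ldots,x_m$ be independent, and suppose that $\Pr[x_e\in U]=0$ for every $e$ and every subspace $U$ of dimension at most $s$.
Then $\nb_s(X)\ge m/s$ with probability 1.
\end{lemma}

\begin{proof}
Any $s+1$ independent copies of $x_e$ are almost surely linearly independent.
By Fubini's theorem, for almost every linear map $\R^d\to\R^{s+1}$ the same holds for their images.
Applying such a map, we may assume that $d=s+1$ and that the distributions are in general position.

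Fix $n<m/s$. If $n<s$, then almost surely $X$ has rank greater than $n$, and we are done.
Otherwise fix a hypergraph $H$ whose hyperedges each have $s$ distinct vertices; smaller supports can be enlarged.
A choice of $n$ points of $\mathbb P^s(\C)$, any $s$ of them independent, determines a tuple $(L_e)_{e\in[m]}$ of hyperplanes.
Let $Z_0$ be the Zariski closure of the set of these tuples. It is a projective variety of dimension at most $sn$.
Put $Z_e=\{L\in Z_{e-1}:x_e\in L_e\}$.
If $X$ is a limit of data sets represented on $H$, then perturbing the atoms and using compactness shows that $Z_m\ne\emptyset$.

Given the earlier pins, choose one tuple $L$ in each irreducible component of $Z_{e-1}$.
Almost surely $x_e$ avoids the finitely many hyperplanes $L_e$ so obtained, and then $Z_e$ contains no component of $Z_{e-1}$.
So the dimension drops at each step until the set is empty. As $m>sn$, almost surely $Z_m=\emptyset$.
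\end{proof}

\subsection{Sparsity Two: Kernels and Their Parameters}

The sharp lower bound for $s=2$ is proved in three steps.
\begin{itemize}
\item We replace the dictionary by the kernel of $\Theta$, and show that this kernel has few parameters up to rescaling of the pins (Lemmas~\ref{lem:frame} and~\ref{lem:moduli}).
\item For generic pins on curves, too large a kernel carries a stress, and the support of a stress is small (Lemma~\ref{lem:stress}).
These two facts contradict each other (Lemma~\ref{lem:curves}).
\item We reduce arbitrary distributions to curves (Section~\ref{sec:mainproof}).
\end{itemize}

For a subspace $K\subseteq\C^E$ and $E'\subseteq E$, let $K(E')\subseteq\C^{E'}$ consist of the vectors of $K$ supported in $E'$.
Call $K$ \emph{connected} if there is no partition of $E$ into nonempty sets $E_1,E_2$ with $K=K(E_1)\oplus K(E_2)$.
For $\lambda\in(\C^*)^E$ write $\lambda K=\diag(\lambda)K$.

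\begin{definition}
A \emph{frame matrix} is a complex matrix with at most two nonzero entries in each column.
Let $\calF(E,c)$ be the closure, in the Grassmannian of $c$-dimensional subspaces of $\C^E$, of the set of $c$-dimensional kernels of frame matrices.
\end{definition}

The set of kernels is constructible, so its Euclidean and Zariski closures agree.
The variety $\calF(E,c)$ is defined over $\mathbb Q$ and is invariant under $K\mapsto\lambda K$.
Part (ii) below is a limiting form of the fact that frame matroids are closed under minors \cite{Zas}.

\begin{lemma}\label{lem:frame}
(i) $\dim\calF(E,c)\le|E|+c$.

(ii) If $K\in\calF(E,c)$ and $E'\subseteq E$, then $K(E')\in\calF(E',\dim K(E'))$.
\end{lemma}

\begin{proof}
(i) After redundant rows are deleted, the matrix has $|E|-c$ independent rows and at most $2|E|$ nonzero entries.
There are finitely many support patterns, and rescaling the rows does not change the kernel.
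So the dimension is at most $2|E|-(|E|-c)$.

(ii) It suffices to treat $E'=E\setminus\{e\}$. Write $K=\lim K_j$ with $K_j=\ker\Theta_j$.
If coordinate $e$ does not vanish on $K$, then $K(E')=\lim K_j(E')$, and $K_j(E')$ is the kernel of $\Theta_j$ with column $e$ deleted.

Otherwise the projection to $\C^{E'}$ is injective on $K$, and hence on $K_j$ for large $j$.
Then column $e$ of $\Theta_j$ is nonzero, and the projections of the $K_j$ converge to $K(E')$.
To describe them, choose a row with a nonzero entry in column $e$.
Use it to clear the other nonzero entry of that column, if there is one, and delete the chosen row and the column.
The result is a frame matrix whose kernel is the projection of $K_j$.
\end{proof}

From now on $F_0$ is a countable algebraically closed subfield of $\C$, and a bar denotes algebraic closure in $\C$.

\begin{lemma}\label{lem:moduli}
Let $K\in\calF(E,c)$ be connected, with $0<c<m=|E|$.
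Then $K=\lambda K^\circ$, where $K^\circ$ is defined over an algebraically closed field $F_1\supseteq F_0$ with
\[
\gamma:=\trdeg(F_1/F_0)\le c+1 .
\]
If $\gamma=c+1$, then $K=\lambda'\ker\Theta$ for some $\lambda'\in(\C^*)^E$ and some frame matrix $\Theta$
with $m-c$ independent rows and $2m$ nonzero entries that are algebraically independent over $F_0$.
\end{lemma}

\begin{proof}
After reordering $E$, write $K$ as the row space of $[I\mid A]$.
The nonzero entries of $A$ define a bipartite graph on $E$, which is connected because $K$ is.
Rescale the coordinates so that the $m-1$ entries on a spanning tree become $1$.
Call the resulting matrix $A^\circ$ and the resulting subspace $K^\circ$, and put $F_1=\overline{F_0(A^\circ)}$.

Let $\tau\in(\C^*)^E$ be algebraically independent over $F_1$.
The matrix of $\tau K^\circ$ has entries $A^\circ_{ef}\tau_f/\tau_e$.
Its tree entries determine all the ratios $\tau_f/\tau_e$, and its other entries then determine $A^\circ$.
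So $\tau K^\circ$ is a point of $\calF(E,c)$ of transcendence degree $\gamma+m-1$ over $F_0$.
Lemma~\ref{lem:frame}(i) gives $\gamma\le c+1$.

If equality holds, then $\tau K^\circ$ lies in no $F_0$-variety of dimension less than $m+c$.
The limit points that are not kernels lie in such a variety, and so do the kernels of matrices with fewer than $2m$ nonzero entries.
Hence $\tau K^\circ=\ker\Theta$, where $\Theta$ has $m-c$ independent rows and $2m$ nonzero entries.
Multiply the rows by new independent transcendentals.
The entries then have transcendence degree at least $(m+c)+(m-c)=2m$.
\end{proof}

\subsection{Sparsity Two: Stresses for Pins on Curves}

Let $Y_e\subset\C^d$ be finitely many irreducible curves defined over $F_0$, each spanning $\C^d$.
Let $(x_e)$ be a generic point of $\prod_eY_e$ over $F_0$.
Choose a coordinate $t_e$ of $x_e$ that is not constant on $Y_e$.
The $t_e$ are algebraically independent over $F_0$, and $x_e$ is algebraic over $F_0(t_e)$.
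A prime denotes $d/dt_e$, so that $\partial x_e=x_e'\,\partial t_e$ for every derivation $\partial$ of $\C$ over $F_0$.
Put $T_e=\operatorname{span}(x_e,x_e')$, and write $X_E$ for the matrix with columns $x_e$, $e\in E$.

We use a standard fact about derivations in characteristic zero.
For a subfield $F$ and $a_1,\ldots,a_r\in\C$, the vectors $(\partial a_1,\ldots,\partial a_r)$, where $\partial$ is a derivation of $\C$ over $F$,
form a vector space of dimension $\trdeg(F(a_1,\ldots,a_r)/F)$.

\begin{lemma}\label{lem:generic}
Let $F\supseteq F_0$ be an algebraically closed subfield of $\C$ with $t_e\notin F$.

(i) No nonzero linear form over $F$ vanishes at $x_e$.

(ii) $\dim T_e=2$, and $T_e\cap U=0$ for every subspace $U$ of codimension $2$ defined over $F$.
\end{lemma}

\begin{proof}
The point $x_e$ is generic on $Y_e$ over $F$, and $Y_e$ spans $\C^d$. This gives (i).
For (ii), let $U=\{f=g=0\}$ with $f,g$ defined over $F$.
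By (i), the ratio $f(x_e)/g(x_e)$ is defined and is not in $F$, so its derivative is nonzero.
Thus $f(x_e')g(x_e)-f(x_e)g(x_e')\ne0$.
\end{proof}

By (i), any $d$ of the pins are linearly independent.

\begin{definition}
A \emph{stress} of a subspace $K\subseteq\C^E$ is a family $\omega=(\omega_e)_{e\in E}$ of linear forms on $\C^d$ such that
$(\omega_e(u))_{e\in E}\in K$ for every $u\in\C^d$, and $\omega_e$ vanishes on $T_e$ for every $e$.
The stresses form a vector space $S(K)$.
\end{definition}

Rescaling $K$ rescales the forms $\omega_e$. It changes neither the dimension of $S(K)$ nor the supports of the stresses.

\begin{lemma}\label{lem:stress}
Let $K=\lambda K^\circ\subseteq\C^E$ have dimension $c$ and satisfy $X_EK=0$. Put $m=|E|$.
Suppose that $K^\circ$ is defined over a field $F_1\supseteq F_0$ with $\trdeg(F_1/F_0)=\gamma$.

(i) $\dim S(K)\ge dc-m-\gamma+1$.

(ii) If some stress has $\omega_e\ne0$ for every $e\in E$, then $m\le2\gamma$.
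\end{lemma}

\begin{proof}
Let $\Omega=K^\circ\otimes(\C^d)^*$, a space of dimension $dc$ defined over $F_1$.
Its subspace $S=S(K^\circ)$ is cut out by the $2m$ conditions $\omega_e(x_e)=\omega_e(x_e')=0$.
Since $X_EK=0$,
\begin{equation}\label{eq:zero}
\sum_e\lambda_e\,\omega_e(x_e)=0\qquad\text{for all }\omega\in\Omega .
\end{equation}
Derivations over $F_1$ may be applied to this identity with $\omega$ held constant:
apply them when $\omega$ is defined over $F_1$, and extend the result linearly in $\omega$.

(i) Applying one derivation $\partial$ gives
\[
\sum_e\big(\partial\lambda_e\;\omega_e(x_e)+\lambda_e\,\partial t_e\;\omega_e(x_e')\big)=0\qquad\text{for all }\omega\in\Omega .
\]
The vectors $(\partial t_e)_{e\in E}$ form a space of dimension at least $m-\gamma$.
Together with \eqref{eq:zero}, this gives at least $m-\gamma+1$ independent linear relations among the $2m$ conditions.
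So $S$ has codimension at most $m+\gamma-1$ in $\Omega$.

(ii) Apply two derivations $\partial_1,\partial_2$ to \eqref{eq:zero}, and then evaluate at a stress.
All terms containing $\omega_e(x_e)$ or $\omega_e(x_e')$ vanish, which leaves
\begin{equation}\label{eq:second}
\sum_e\lambda_e\,\omega_e(x_e'')\;\partial_1t_e\;\partial_2t_e=0\qquad\text{for all }\omega\in S .
\end{equation}
Let $B$ be the set of $e$ such that $\omega_e(x_e'')\ne0$ for some $\omega\in S$.
A general $\omega\in S$ has this property for all $e\in B$ at once.
By \eqref{eq:second}, the vectors $(\partial t_e)_{e\in B}$ form a totally isotropic subspace for a nondegenerate symmetric form on $\C^B$.
Such a subspace has dimension at most $|B|/2$.
Therefore the field $F_2=\overline{F_1(t_e:e\in B)}$ satisfies
\[
\trdeg(F_2/F_0)\le\gamma+m/2 .
\]

Now let $\partial$ be a derivation over $F_2$, and apply it to the coefficients of a stress $\omega\in S$.
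Then $\partial\omega\in\Omega$, and
\[
(\partial\omega_e)(x_e)=-\omega_e(x_e')\,\partial t_e=0,\qquad
(\partial\omega_e)(x_e')=-\omega_e(x_e'')\,\partial t_e=0 .
\]
The last equality holds because $\partial t_e=0$ for $e\in B$, while $\omega_e(x_e'')=0$ for $e\notin B$.
So $\partial\omega\in S$.

If $\omega$ belongs to the reduced echelon basis of $S$, then $\partial\omega$ vanishes in all pivot positions, and hence $\partial\omega=0$.
This basis is therefore defined over $F_2$.
For every $e$, some basis element has $\omega_e\neq0$, and $\omega_e(x_e)=0$.
By Lemma~\ref{lem:generic}(i), every $t_e$ lies in $F_2$. Thus $m\le\gamma+m/2$.
\end{proof}

\begin{lemma}\label{lem:curves}
Let $d\ge4$. If $K\in\calF(E,c)$ and $X_EK=0$, then $(d-1)c\le|E|$.
\end{lemma}

\begin{proof}
Take a counterexample $(E_0,K_0)$ with $E_0$ minimal.
It is connected, since otherwise one of its summands would be a smaller counterexample by Lemma~\ref{lem:frame}(ii).
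Lemmas~\ref{lem:moduli} and~\ref{lem:stress}(i) give
\[
\dim S(K_0)\ge(d-1)\dim K_0-|E_0|>0 .
\]

Choose a minimal $E\subseteq E_0$ such that $K=K_0(E)$ has a nonzero stress.
Put $m=|E|$ and $c=\dim K$, so that $K\in\calF(E,c)$.
By minimality, every nonzero stress of $K$ has $\omega_e\ne0$ for all $e\in E$.
The restriction of a stress to a direct summand is again a stress, so $K$ is connected.
With $\gamma$ as in Lemma~\ref{lem:moduli}, we have
\begin{equation}\label{eq:three}
m\le2\gamma\le2c+2,\qquad m\ge d+c,\qquad m-1\ge(d-1)(c-1).
\end{equation}
The first of these comes from Lemma~\ref{lem:stress}(ii).
The second holds because $0\neq K\subseteq\ker X_E$ and any $d$ pins are independent.
The third holds because $K(E\setminus\{e\})$ has dimension at least $c-1$ and is not a counterexample.

The first two inequalities give $c\ge d-2$. The first and third give $(d-1)(c-1)\le2c+1$.
For $d\ge5$ these are incompatible.
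For $d=4$ they leave
\[
(c,m)\in\{(2,6),\ (3,7),\ (3,8),\ (4,10)\},
\]
and in each case \eqref{eq:three} forces $\gamma=c+1$. We rule out these four cases.

Write $K=\lambda'\ker\Theta$ as in Lemma~\ref{lem:moduli}.
The pattern of $\Theta=(\theta_{ie})$ is a connected multigraph with $m-c$ vertices and edge set $E$.
Since $X_EK=0$, there are atoms $v_i\in\C^4$ with $\lambda'_ex_e=\sum_i\theta_{ie}v_i$.
A stress $\omega$ of $\ker\Theta$ satisfies
\begin{equation}\label{eq:equil}
\sum_e\theta_{ie}\,\omega_e=0\qquad\text{at every vertex }i .
\end{equation}
For every derivation $\partial$ over $F_0$ we have $\partial(\lambda'_ex_e)\in T_e$. By \eqref{eq:equil}, therefore,
\[
0=\sum_e\omega_e\big(\partial(\lambda_e'x_e)\big)=\sum_{i,e}\partial\theta_{ie}\;\omega_e(v_i).
\]
The nonzero $\theta_{ie}$ are algebraically independent, so
\begin{equation}\label{eq:atoms}
\omega_e(v_i)=0\qquad\text{whenever }i\text{ is an end of }e .
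\end{equation}

We now work in $\mathbb P^3(\C)$.
By Lemma~\ref{lem:generic}(ii) the $T_e$ are pairwise skew lines.
For a nonzero stress, each $\omega_e$ defines a plane containing $T_e$, so these planes are distinct.
By \eqref{eq:equil}, every vertex has degree at least $3$.

\emph{Cases $(3,7)$ and $(4,10)$.}
Lemma~\ref{lem:stress}(i) gives $\dim S(K)\ge3c-m=2$.
The map $\omega\mapsto\omega_e$ is injective, so its image is the whole two-dimensional annihilator of $T_e$.
By \eqref{eq:atoms}, $v_i\in T_e$ for every edge $e$ at $i$.
As these lines are skew, every $v_i$ is zero, which is absurd.

\emph{Case $(2,6)$.}
The forms $\omega_e$ of a nonzero stress span a space of dimension at most $c=2$.
So the six planes contain a common line, and this line meets every $T_e$.
A line is defined over a field of transcendence degree at most $4$ over $F_0$.
By Lemma~\ref{lem:generic}(ii) all six $t_e$ are algebraic over that field, a contradiction.

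\emph{Case $(3,8)$.}
The five vertices have degrees $3,3,3,3,4$.
Since $c=3$, the eight planes of a nonzero stress contain a common point $o$, which lies on at most one line $T_f$.
If it lies on none, let $F$ be generated over $F_0$ by the point $o$.
If $o\in T_f$, let $F$ be generated by $t_f$, the point $o$ of $T_f$ and the plane $\omega_f$ through $T_f$.
In both cases $\trdeg(F/F_0)\le3$.
Moreover each plane $\omega_e$ is defined over $\overline{F(t_e)}$, because it is spanned by $o$ and $T_e$ whenever $o\notin T_e$.

At a vertex of degree $3$ with edges $e,g,h$, equation \eqref{eq:equil} shows that the line $\omega_g\cap\omega_h$ lies in the plane $\omega_e$, and so meets $T_e$.
By Lemma~\ref{lem:generic}(ii), $t_e$ is algebraic over $F(t_g,t_h)$.
Root a spanning tree at the vertex of degree $4$.
Apply this observation to the other vertices in order of decreasing depth, each time taking $e$ to be the edge to the parent.
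It shows that all eight $t_e$ are algebraic over the field generated by $F$ and the four $t_e$ of the non-tree edges.
That field has transcendence degree at most $7$, a contradiction.
\end{proof}

\subsection{Proof of Main Theorem and Corollaries}\label{sec:mainproof}

\begin{lemma}\label{lem:product}
Let $x_1,\ldots,x_m$ be independent, with distributions in general position, and let $V\subseteq(\C^d)^m$ be Zariski closed.
If $\Pr[X\in V]>0$, then $V$ contains a product of $m$ irreducible curves, each spanning $\C^d$.
\end{lemma}

\begin{proof}
Every distribution on $\C^d$ is a countable sum of nonzero measures $\mu_Y$,
where $\mu_Y$ is carried by an irreducible variety $Y$ and vanishes on its proper subvarieties.
To see this, split off such pieces in order of increasing dimension $j$.
At stage $j$ the remaining measure vanishes on all varieties of dimension less than $j$.
Distinct irreducible $j$-dimensional varieties therefore meet in null sets, and only countably many of them have positive mass.

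Decompose the distribution of each pin in this way. Some product $\prod_e\mu_{Y_e}$ gives $V$ positive mass.
By Fubini's theorem and induction on $m$, a polynomial that does not vanish identically on $\prod_eY_e$ is nonzero almost everywhere for this measure.
Hence $\prod_eY_e\subseteq V$.

Each $Y_e$ has positive mass, so it spans $\C^d$, and in particular it has positive dimension.
Any finite subset of an irreducible variety of positive dimension lies on an irreducible curve in that variety;
this is a standard consequence of Bertini's theorem (see, e.g., \cite{CP}).
Choose such a curve through $d$ independent points of $Y_e$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Part (b) follows from Lemma~\ref{lem:linear} and from Theorem~\ref{thm:quant} with $k=d$, $p=0$ and $\eta\to0$.
Lemma~\ref{lem:linear} also gives the lower bound in (a) for $s=d-1$, which includes the case $s=2$, $d=3$.

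Let $s=2$ and $d\ge4$.
Let $V$ be the set of $X\in\C^{d\times m}$ such that $XK=0$ for some $K\in\calF([m],c)$ with $(d-1)c>m$.
It is Zariski closed, because each $\calF([m],c)$ is projective.

Suppose that $\nb_2(X)=n<\frac{d-2}{d-1}m$, and write $X=\lim D_j\Theta_j$.
Along a subsequence, the complex kernels of the $\Theta_j$ have a constant dimension $c\ge m-n>m/(d-1)$ and converge to some $K$.
Then $XK=0$, so $X\in V$.

If this happened with positive probability, then $V$ would contain a product of spanning curves by Lemma~\ref{lem:product}.
Choose $F_0$ so that these curves are defined over it. A generic point of their product contradicts Lemma~\ref{lem:curves}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Apply Theorem~\ref{thm:quant} with $k=d$ and $p=d/|Z|$. Then $2m^sp^{\eta/2}\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structure}]
The supremum defining $w_k=w_k(\mu)$ is attained, by the union $Z$ of a maximizing sequence.
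If $w_k<1$, then a sample conditioned to lie outside $Z$ has probability zero of lying in any given subspace of dimension less than $k$.
Almost surely $(1-w_k)m+o(m)$ of the samples lie outside $Z$.
Discard the others, and apply Lemma~\ref{lem:linear} when $k=s+1$, or Theorem~\ref{thm:quant} when $k\ge4$.
This gives the stated lower bound, and also
\[
\liminf_{m\to\infty}\frac{\nb_s(X_m)}m\ \ge\ (1-w_k)(1-\delta(s,k))\ \ge\ 1-w_k-\delta(s,k).
\]
By \eqref{eq:delta}, $\delta(s,k)\le\varepsilon/2$ for some $k=(2/\varepsilon)^{O(s/\varepsilon)}$. This proves the last assertion.

For the upper bound, choose finitely many subspaces of dimension at most $s$ whose union has mass arbitrarily close to $w_{s+1}$.
Take as atoms their bases, together with all samples that lie outside them.
\end{proof}

\section{Dictionary Construction Algorithms}\label{sec:alg}

We now prove the upper bounds in Theorem~\ref{thm:main}.
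Each construction splits the data into blocks of bounded size and uses the leftover points as their own atoms.
All atoms are real, and for fixed $d$ the number of arithmetic operations is $O(m)$.

\smallskip\noindent\textbf{(1) Sparsity $2$}:
Take $x_1$ and $x_2$ as atoms, and split the other pins into blocks $z_1,\ldots,z_{d-1}$.
By general position, $x_2=\alpha x_1+\sum_j\beta_jz_j$ with all coefficients nonzero.
Put $u_j=\alpha x_1+\sum_{i\le j}\beta_iz_i$, so that $z_j=(u_j-u_{j-1})/\beta_j$.
Since $u_0=\alpha x_1$ and $u_{d-1}=x_2$, each block needs only $d-2$ new atoms. Hence
\[
n_2(X)\ \le\ m-\Big\lfloor\frac{m-2}{d-1}\Big\rfloor\ \le\ \frac{d-2}{d-1}\,m+2 .
\]

\smallskip\noindent\textbf{(2) Sparsity $d-1$}:
Split a block of $d(d-1)$ pins into $d$ groups of $d-1$, and take the cross product of each group.
The determinant of these $d$ normal vectors is a nonzero polynomial that is linear in each pin, so it is almost surely nonzero.
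In the basis dual to the normal vectors, every pin of the block has a zero coordinate.
Hence $n_{d-1}(X)\le m/(d-1)+d^2$. This completes the proof of part (a).

\smallskip\noindent\textbf{(3) Sparsity $3$ on the moment curve}:
A \emph{linear circuit} with $L$ gates is a sequence $v_1,\ldots,v_{d+L}\in\R^d$ that begins with the standard basis and continues by rules
\[
v_g=\alpha_gv_{a(g)}+\beta_gv_{b(g)},\qquad a(g),b(g)<g,\quad\alpha_g,\beta_g\in\R .
\]
It \emph{computes} the vectors that occur in the sequence.

\begin{lemma}\label{lem:circuit}
If a linear circuit with $L$ gates computes $x_1,\ldots,x_r$, then for arbitrary $z_1,\ldots,z_L\in\R^d$,
\[
\nb_3([x_1\ldots x_r\ z_1\ldots z_L])\le d+L .
\]
\end{lemma}

\begin{proof}
Keep the first $d$ vectors, and for $g>d$ define
\[
v_g(\varepsilon)=\alpha_gv_{a(g)}(\varepsilon)+\beta_gv_{b(g)}(\varepsilon)+\varepsilon z_{g-d}.
\]
For $\varepsilon\ne0$ this equation expresses $z_{g-d}$ exactly as a combination of three atoms.
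As $\varepsilon\to0$, each $x_j$ is the limit of a single atom.
\end{proof}

We use fast multipoint evaluation \cite[Chapter 10]{vzGG} in the following form.
There is an $L=O(d\log^2d)$ such that any $2d$ points of the real moment curve are computed by a linear circuit with $L$ gates.
Indeed, these points are the linear forms that evaluate a polynomial of degree less than $d$ at $2d$ nodes.
Once the nodes are fixed, the remainder-tree algorithm multiplies only by precomputed polynomials, so it is a linear circuit.
The complex arithmetic in its Fourier transforms is simulated over $\R$ at constant overhead.

Split the data into blocks of $2d+L$ points.
In each block, compute the first $2d$ points by such a circuit, and let the others be $z_1,\ldots,z_L$.
By Lemma~\ref{lem:circuit} each block saves $d$ atoms. So for $s\ge3$,
\[
\nb_s(X)\ \le\ m-d\Big\lfloor\frac m{2d+L}\Big\rfloor\ \le\ \Big(1-\frac{c_0}{\log^2d}\Big)m+d .
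\]
This proves part (c) and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For independent samples, general position alone forces a dictionary of linear size.
When $s=o(\log d)$ it forces nearly one atom per sample, even if the data lie on a curve.
The constant $\frac{d-s}{d-1}$ found in \cite{STW} for the sphere is correct for every such distribution when $s=2$ or $s=d-1$.
For fixed $s\ge3$ and large $d$ it is not correct for the border size.

We have not determined the best constant for $3\le s\le d-2$.
Also, the coefficients in Lemma~\ref{lem:circuit} are unbounded as the error tends to zero, so Theorem~\ref{thm:main}(c) says nothing about exact representations.
This leaves two questions.

\begin{question}
For fixed $s\ge3$, where between $1/\log^2d$ and $\log\log d/\log d$ does the largest saving in border size lie?
\end{question}

\begin{question}
For fixed $s\ge3$, is the saving in exact size $O_s(1/d)$ for every distribution in general position?
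\end{question}

\end{document}
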